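# THE DEFICIENCY OF SAMPLE QUANTILES WHEN ALL DERIVATIVES ARE BOUNDED

Claude

*Autonomous unpublished manuscript*

Suppose that all derivatives of the distribution function are bounded by one constant on an open interval $I$ containing the quantile, and that the density is positive at the quantile. The sample quantile is compared with arbitrary estimators by covering probabilities of symmetric intervals, uniformly over small neighbourhoods. It is inefficient if and only if $I$ is the whole line, which answers a question of Reiss (1980). The largest attainable deficiency is found, including its constant. Its order is $n\log\log n/\log n$ for a bounded interval, $n/(\log n)^{1/2}$ for a half-line and $n$ for the line. On the line the efficiency of the sample median takes every value in $(0,1)$. Linear combinations of central order statistics, with nonrandom weights of absolute sum $n^{o(1)}$, reach at most the order $n/\log n$.

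*Key words and phrases.* Deficiency, order statistics, second order minimax bounds, entire functions.

## 1. Introduction

When little is known about a distribution, the sample quantile is an efficient estimator of the true quantile (Pfanzagl (1975)). Bounds on finitely many derivatives do not change this. They do affect the deficiency of Hodges and Lehmann (1970), that is, the number of further observations which the sample quantile needs to match a competitor.

Reiss (1980) showed that linear combinations of two or five order statistics lead to deficiencies of the orders $n^{2/3}$, $n^{4/5}$ and $n^{6/7}$ in certain models with one, two and three derivatives of the density. Kernel-weighted combinations were studied by Falk (1984, 1985) and Xiang (1995). Since the exponents increase towards one, Reiss asked in his Section 7 whether the sample quantile loses its efficiency once a single constant bounds all derivatives of the distribution function.

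The closest results known to us concern densities and distribution functions. On the whole line Reiss's condition makes the density band-limited. Such densities can be estimated at the rate $n^{-1/2}$ (Ibragimov and Khas'minskii (1982)), and kernel estimators improve on the empirical distribution function in the first order (Berg and Politis (2009), Chacón, Monfort and Tenreiro (2014)). Some inefficiency is therefore to be expected on the line, although the latter two papers do not determine the best possible improvement. For distributions analytic in a strip, Golubev and Levit (1996) found a second order term of relative size $1/\log n$ in the minimax risk for the distribution function. Ibragimov (2001) studied the estimation of analytic and entire functions on a bounded interval.

Smoothness on the whole line is a strong requirement. It excludes the uniform and the exponential law, whose derivatives are uniformly bounded in the interior of their supports. We therefore impose the bounds on an arbitrary interval. The answer to the question depends on the type of the interval, and for each type we construct an estimator and prove a matching bound for all estimators. We also show that quasiquantiles and their usual extensions miss the optimal order in every case.

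Section 2 introduces the models, and Section 3 describes the results. The estimators are treated in Section 4 and the bounds in Section 5. Both rest on lemmas proved in Section 6. Section 7 lists some limitations.

## 2. Notation and the models

Let $I=(\alpha,\beta)$ be an open interval and $M>0$. The family $\mathcal P(I,M)$ consists of the probability measures $P$ whose distribution function $F$ is infinitely differentiable on $I$ with

$$|F^{(j)}(x)|\le M\qquad (x\in I,\ j=1,2,\dots).\tag{2.1}$$

Nothing is assumed outside $I$. We write $p=F'$ on $I$. By translation and reflection, a half-line may be taken to be $(0,\infty)$.

Fix $t>0$ and $q\in(0,1)$, and put $v=q(1-q)$. **Throughout, $P_0\in\mathcal P(I,M)$ has a $q$-quantile $\xi_0\in I$ with $p_0(\xi_0)>0$.** Let

$$\mathcal U_\delta=\{P\in\mathcal P(I,M):\sup|F-F_0|<\delta\}.$$

By (2.1) for $j=2$, we have $p-p_0=O(\delta^{1/2})$ on compact subsets of $I$. We only consider $\delta$ so small that the densities in $\mathcal U_\delta$ are bounded away from zero on a fixed compact interval $I_0\subset I$ centred at $\xi_0$, and the quantiles $\xi=\xi(P)$ lie in the middle half of $I_0$. Put $\sigma(P)=v^{1/2}/p(\xi)$.

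For an estimator $T$ based on $n$ observations, define $d_n(T,P)\in[-n,\infty]$ by

$$P^n\{|T-\xi|\le t\sigma(P)n^{-1/2}\}=2\Phi\big(t(1+d_n(T,P)/n)^{1/2}\big)-1.\tag{2.2}$$

The left side is the covering probability. The sample quantile of $N$ observations, with $N$ of order $n$, falls in the same interval with probability $2\Phi(t(N/n)^{1/2})-1+O(n^{-1/2})$. Thus $d_n$ agrees with the relative deficiency of Reiss (1980) up to $O(n^{1/2})$, as long as $d_n/n$ stays in a compact subset of $(-1,\infty)$. The largest deficiency which can be guaranteed on $\mathcal U_\delta$ is

$$D_n(\delta)=\sup_T\inf_{P\in\mathcal U_\delta}d_n(T,P).\tag{2.3}$$

Here $T$ ranges over all Borel functions, with no condition of equivariance or unbiasedness. We write $D_n\simeq r_n$ if the lower and the upper limit of $D_n(\delta)/r_n$, as $n\to\infty$, both tend to $1$ as $\delta\to0$.

For $I\ne\mathbb R$ let

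$$\begin{aligned}a(x)&=(x-\alpha)(\beta-x),&\mu_n&=\Big(\frac{\log n}{2\log\log n}\Big)^2&&\text{if $I$ is bounded},\\ a(x)&=x,&\mu_n&=\frac2\pi\log n&&\text{if }I=(0,\infty),\end{aligned}$$

and

$$\rho_n(P)=\frac{p(\xi)}{\pi v}\Big(\frac{a(\xi)}{\mu_n}\Big)^{1/2}.\tag{2.4}$$

Terms of order $\log^{-2}n$ are negligible compared with $\rho_n(P)$.

Let $1_y$ be the indicator of $(-\infty,y]$. Let $PW_b$ be the space of functions in $L^2(\mathbb R)$ whose Fourier transform vanishes outside $[-b,b]$. For $I=\mathbb R$ define

$$\Delta(P)=\inf_{h\in PW_1}\int\frac{|h-p1_\xi|^2}{p}\,dx,\qquad e(P)=1-\frac{\Delta(P)}v.\tag{2.5}$$

Our estimators use the familiar one-step construction with sample splitting. Let $\tilde F$ be the empirical distribution function of the first $m=[n^{3/4}]$ observations, let $\tilde\xi=\tilde F^{-1}(q)$, and let $\tilde p=m^{1/4}(\tilde F(\tilde\xi+m^{-1/4})-\tilde F(\tilde\xi))$. Given a function $K$, which may depend on these $m$ observations, put

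$$T_n=\tilde\xi-\frac1{(n-m)\tilde p}\sum_{i>m}\big(1_{\tilde\xi}(X_i)-q-K(X_i)\big).\tag{2.6}$$

If $\tilde p=0$ or $\tilde\xi\notin I$, put $T_n=\tilde\xi$. The variance saved by $K$ will be measured by

$$G(K,y,P)=\int(2K1_y-K^2)\,dP.$$

Let $A_n$ be the event $\sup|\tilde F-F|\le\epsilon_n$, where $\epsilon_n=m^{-1/2}\log n$. By the Dvoretzky–Kiefer–Wolfowitz inequality its probability is $1-O(n^{-1})$, uniformly in $P$.

Norms and inner products without a subscript are those of $L^2(dx)$, and the subscript $P$ refers to $L^2(P)$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 3. Discussion of the results

**A. Bounded intervals and half-lines.** Theorems 4.2 and 5.1 together give $D_n\simeq n\rho_n(P_0)$. For a bounded interval this reads

$$D_n\simeq\frac{2p_0(\xi_0)\big((\xi_0-\alpha)(\beta-\xi_0)\big)^{1/2}}{\pi q(1-q)}\cdot\frac{n\log\log n}{\log n},\tag{3.1}$$

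and for $I=(\alpha,\infty)$ it reads

$$D_n\simeq\frac{p_0(\xi_0)(\xi_0-\alpha)^{1/2}}{(2\pi)^{1/2}q(1-q)}\cdot\frac n{(\log n)^{1/2}}.\tag{3.2}$$

Both expressions are $o(n)$, so the sample quantile remains efficient. For the median of the uniform law, with $I=(0,1)$, the constant in (3.1) is $4/\pi$. For the median of the standard exponential law, with $I=(0,\infty)$, the constant in (3.2) is $(2\pi^{-1}\log2)^{1/2}$. The estimators attaining these values do not depend on $M$, $t$ or $P_0$.

The proofs rest on a differential operator whose spectrum describes (2.1) sharply on the exponential scale, in both directions (Lemma 6.5). On a bounded interval it is Legendre's operator. On the half-line it is essentially $g\mapsto-(xg')'-xg$.

**B. The whole line.** Theorems 4.4 and 5.1 give

$$D_n\simeq\Big(\frac1{e(P_0)}-1\Big)n,\qquad 0<e(P_0)<1.\tag{3.3}$$

Thus the sample quantile is inefficient at every $P_0$ under consideration, and its efficiency is $e(P_0)$. Theorem 5.3 evaluates this number for a family of densities. At Fejér's density $(1-\cos x)/(\pi x^2)$ the sample median has efficiency exactly $1/3$, and every value in $(0,1)$ occurs in the family.

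**C. Linear combinations of order statistics.** Theorem 5.4 bounds the deficiency by $O(n/\log n)$ when the competitor is a linear combination of central order statistics, with nonrandom weights of absolute sum $n^{o(1)}$. This covers Reiss's quasiquantiles and adaptive quasiquantiles with rank distances $o(n)$. It also covers kernel quantile estimators with a bounded, compactly supported kernel and nonrandom bandwidths tending to zero. The bound is of smaller order than each of (3.1)–(3.3). In particular, these estimators cannot reveal the inefficiency on the whole line.

## 4. Estimators

Let $I\ne\mathbb R$. Section 6 defines a self-adjoint operator $L$ on $L^2(I)$, with spectral projections $E(\cdot)$. On the half-line it depends on a parameter $\kappa$.

If $I$ is bounded, let $N$ be the least integer with $(\beta-\alpha)^N/N!\le n^{-1/2}\log^{-2}n$, and put $\mu=N(N-1)$ and $w=1$. If $I=(0,\infty)$, put

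$$\eta=1/\log n,\quad\kappa=1+2\eta,\quad w(x)=e^{-\eta x},\quad\mu=\frac{2\kappa}\pi(\log n+6\log\log n).$$

In both cases $\mu\sim\mu_n$. With $E=E((\mu,\mu^2])$, define

$$K_y=w\,E1_y\ \text{ on }I,\qquad K_y=0\ \text{ outside }I.\tag{4.1}$$

**THEOREM 4.2.** *Let $I\neq\mathbb R$. The estimator (2.6) with $K=K_{\tilde\xi}$ satisfies*

$$d_n(T_n,P)=(1+o(1))\,n\rho_n(P)$$

*uniformly for $P\in\mathcal U_\delta$.*

PROOF. All estimates below are uniform in $y\in I_0$ and $P\in\mathcal U_\delta$. Lemma 6.5(iii) and the choice of $\mu$ give

$$\Big|\int K_y\,dP\Big|=|\langle1_y,E(wp)\rangle|=O(n^{-1/2}\log^{-2}n).$$

Lemma 6.5(i), applied with $\mu^2$, gives $\int|K_y|^3dP=O(\mu^3)$. Since $E$ is a projection,

$$\int K_y1_y\,dP=\langle E1_y,E(wp1_y)\rangle,\qquad\int K_y^2\,dP=\int_I(E1_y)^2w^2p\,dx.$$

Consider sequences $y_n,P_n$ along which $y_n$ converges and $p_n(y_n)\to b$, and put $\Omega=(\mu/a(y_n))^{1/2}$. The functions $wp_n$ and their first two derivatives are uniformly bounded, and $w(y_n)\to1$. By Lemma 6.6, both integrals are $(b+o(1))/(\pi\Omega)$. Every sequence has a subsequence of this kind, so that, uniformly,

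$$G(K_y,y,P)=(1+o(1))\,\frac{p(y)}\pi\Big(\frac{a(y)}{\mu_n}\Big)^{1/2}.\tag{4.3}$$

On $A_n$ we have $\tilde\xi-\xi=O(\epsilon_n)$. Lemma 6.1 and (2.2) finish the proof. □

Now let $I=\mathbb R$. Choose real Schwartz functions $K_1,K_2,\dots$ which lie in, and are dense in, the real part of $PW_1^\perp$. By inserting zero functions we arrange that $K_j$ has total variation at most $j$. Let $K$ be the first among the $K_j$, $j\le\log n$, to maximize $\int(2K_j1_{\tilde\xi}-K_j^2)\,d\tilde F$.

**THEOREM 4.4.** *Let $I=\mathbb R$. Then $0<e(P_0)<1$, and the estimator (2.6) with this $K$ satisfies*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{P\in\mathcal U_\delta}d_n(T_n,P)/n\ge1/e(P_0)-1.$$

PROOF. By (2.1), $p$ is entire with $|p(z)|\le Me^{|\operatorname{Im}z|}$. It is square integrable, so $p\in PW_1$ by the Paley–Wiener theorem. Hence $\int K_j\,dP=0$.

If $\ell\in L^2(P)$, then $\ell p\in L^2(\mathbb R)$. The orthogonal complement of the $K_j$ in $L^2(P)$ is therefore

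$$\mathcal H=\{\ell\in L^2(P):\ell p\in PW_1\}.$$

The closure of the set $\{K_j\}$ in $L^2(P)$ is a linear space, and so equals $\mathcal H^\perp$. Consequently

$$\sup_jG(K_j,\xi,P)=\inf_{\ell\in\mathcal H}\|1_\xi-\ell\|_P^2=\Delta(P).\tag{4.5}$$

The function $p1_\xi$ has a jump, so its distance from the closed space $PW_1$ is positive. As $p\le M$, this gives $\Delta(P)>0$.

A nonnegative integrable function in $PW_1$ has the form $|g|^2$ with $g\in PW_{1/2}$ (Akhiezer's theorem; see Boas (1954), Section 7.5). Thus $\int p'^2/p\le4\|g'\|^2\le1$. The covariance of $1_y-K_j$ and $p'/p$ under $P$ equals $p(y)$, whence

$$\operatorname{Var}_P(1_y-K_j)\ge p(y)^2.$$

This proves $e(P)>0$ and verifies the last condition of Lemma 6.1. The other two conditions are clear.

On $A_n$, integration by parts shows that the empirical criterion differs from $G(K_j,\tilde\xi,P)$ by $O(\epsilon_n\log^2n)$ for all $j\le\log n$. So for each fixed $j$,

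$$G(K,\tilde\xi,P)\ge G(K_j,\xi,P)-o(1)$$

uniformly on $\mathcal U_\delta$. Moreover $G(K_j,\xi,P)\to G(K_j,\xi_0,P_0)$ uniformly on $\mathcal U_\delta$ as $\delta\to0$. Apply Lemma 6.1 and take the supremum over $j$, using (4.5). □

## 5. Bounds for the deficiency

We shall move into the interior of the model by mixing. With $b=\min(1,M)$, let $P_*$ have the density

$$p_*(x)=\frac{2b}\pi\,\frac{bx-\sin bx}{(bx)^3}.$$

It has exponential type $b$, and $c/(1+x^2)\le p_*(x)\le M/(3\pi)$. By Bernstein's inequality, all its derivatives are bounded by $M/(3\pi)$. Hence $(1-\varepsilon)P_0+\varepsilon P_*$ satisfies (2.1) with a constant smaller than $M$.

**THEOREM 5.1.** *For every sufficiently small $\delta>0$,*

$$D_n(\delta)\le\begin{cases}(1+o(1))\,n\rho_n(P_0)&\text{if }I\ne\mathbb R,\\ \big(1/e(P_0)-1+o(1)\big)\,n&\text{if }I=\mathbb R.\end{cases}$$

PROOF. I. Let $I\ne\mathbb R$. Fix $0<\varepsilon<\min(\delta/2,1/4)$, and put

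$$P=(1-\varepsilon)P_0+\varepsilon P_*,\qquad\mu=(1-2\varepsilon)\mu_n.$$

On the half-line take $\kappa=1-\varepsilon$ and $w(x)=e^{-\varepsilon x}$. On a bounded interval take $w=1$. In both cases $w/p$ is bounded on $I$. Define on $I$

$$S=p1_\xi/w,\qquad g=E([-\mu,\mu])S,\qquad h=wg.$$

By Lemma 6.5(ii) and Leibniz' rule, using $\kappa+\varepsilon=1$ on the half-line,

$$\sup_{j\ge0}\sup_I|h^{(j)}|=O(n^{1/2-c}).\tag{5.2}$$

Let $\ell^0=h/p$ on $I$ and $\ell^0=1_\xi$ elsewhere, and put $\ell_n=\ell^0-\int\ell^0dP$. The function $w^2/p$ is bounded and continuous on $I$ and does not depend on $n$. Hence Lemma 6.6 gives

$$\|1_\xi-q-\ell_n\|_P^2\le\int_I(S-g)^2\frac{w^2}p\,dx=(1+o(1))\frac{p(\xi)}\pi\Big(\frac{a(\xi)}\mu\Big)^{1/2}.$$

Furthermore $\sup|\ell_n|=O(n^{1/2-c})$ by Lemma 6.5(ii), and $\int|\ell_n|^3dP=O(\mu^{3/2})$ by Lemma 6.5(i). Thus Lemma 6.2 applies.

The measures $P_\theta$ of that lemma have the density $p+\theta(h-p\int\ell^0dP)$ on $I$. By (5.2) they belong to $\mathcal U_\delta$ for large $n$, and $\sigma(P_\theta)=\sigma(P)(1+O(n^{-c}))$. It follows that

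$$D_n(\delta)\le(1+o(1))(1-2\varepsilon)^{-1/2}\,n\rho_n(P).$$

Let $\varepsilon\to0$.

II. Let $I=\mathbb R$. By (4.5), the infimum defining $\Delta(P_0)$ is attained by a real $h\in PW_1$ with $h/p_0\in L^2(P_0)$. In particular, $h$ is integrable. It is not zero, because $\Delta(P_0)<v<q$.

Let $P_1$ have the density $p_1=(|h|*p_*)/\int|h|$. This density and its derivatives are bounded by $M/(3\pi)$. Since $h=h*\phi$ for a Schwartz function $\phi$, we have $|h|\le Cp_1$. Put

$$P=(1-\varepsilon)P_0+\varepsilon P_1,\qquad\ell^0=(1-\varepsilon)h/p,\qquad\ell=\ell^0-\int\ell^0dP.$$

Then $\ell$ is bounded, and

$$\ell^0-1_{\xi_0}=\frac{(1-\varepsilon)(h-p_01_{\xi_0})}p-\frac{\varepsilon p_11_{\xi_0}}p.$$

The squared norms of the two terms in $L^2(P)$ are at most $\Delta(P_0)$ and $\varepsilon$. Also $\|1_\xi-1_{\xi_0}\|_P^2\le\varepsilon$. Hence

$$\|1_\xi-q-\ell\|_P\le\Delta(P_0)^{1/2}+2\varepsilon^{1/2}.$$

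The derivatives of $h$ are uniformly bounded, so for small $\varepsilon$ Lemma 6.2 applies within $\mathcal U_\delta$ as in part I. Let $\varepsilon\to0$. □

Next we evaluate the bound on the line for a family of examples. Let $J_\nu$ be the Bessel function of order $\nu$.

**THEOREM 5.3.** *Let $q=1/2$ and $M\ge1/(2\pi)$. For $\nu>0$, let $P^{(\nu)}$ have a density proportional to $|x|^{-2\nu}J_\nu(|x|/2)^2$. Then $P^{(\nu)}\in\mathcal P(\mathbb R,M)$ and*

$$e(P^{(\nu)})=\frac{\int\tanh^2(\pi\lambda)\,|\Gamma(\nu+i\lambda)|^4\,d\lambda}{\int|\Gamma(\nu+i\lambda)|^4\,d\lambda}.$$

*This function of $\nu$ takes every value in $(0,1)$. For Fejér's density, which is the case $\nu=1/2$, it equals $1/3$.*

PROOF. The density is $g^2$, where $g(x)$ is a constant multiple of $\int_{-1}^1u(s)e^{ixs/2}ds$ and $u(s)=(1-s^2)^{\nu-1/2}$. Thus $g\in PW_{1/2}$, $g(0)\neq0$ and $g^2\le1/(2\pi)$. Bernstein's inequality gives (2.1).

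The map $\ell\mapsto\ell g$ is an isometry of $L^2(P^{(\nu)})$ onto $L^2(\mathbb R)$. We claim that it maps $\mathcal H$ onto $PW_{1/2}$. If $f\in PW_{1/2}$, then $fg\in PW_1$, which gives one inclusion.

Conversely, let $h\in PW_1$ with $f=h/g\in L^2(\mathbb R)$. The zeros of $g$ are real and simple, so $f$ is entire. By Lindelöf's theorem, an entire quotient of functions of exponential type has exponential type. Since $\log|g(iy)|\sim|y|/2$, we have $\log|f(iy)|\le|y|/2+o(|y|)$. Hence $f\in PW_{1/2}$ by the Paley–Wiener theorem.

It follows that $e(P^{(\nu)})$ is the squared norm of the projection of $g(x)\operatorname{sign}x$ on $PW_{1/2}$. By Plancherel's theorem this is $\|Hu\|^2/\|u\|^2$, where $H$ is the Hilbert transform and both norms are taken over $(-1,1)$.

We diagonalize $H$ as in Koppelman and Pincus (1959). The unitary map $u\mapsto u(\tanh y)/\cosh y$ turns $H$ into convolution with the principal value of $1/(\pi\sinh y)$, whose Fourier transform is $-i\tanh(\pi\lambda/2)$. It turns our $u$ into $\cosh^{-2\nu}y$, whose Fourier transform is proportional to $|\Gamma(\nu+i\lambda/2)|^2$. This proves the formula. The value $1/3$ follows from $|\Gamma(\frac12+i\lambda)|^2=\pi/\cosh\pi\lambda$.

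The ratio is continuous in $\nu$. As $\nu\to0$, the normalized weight concentrates at $0$, because

$$|\Gamma(\nu+i\lambda)|^4=|\Gamma(1+\nu+i\lambda)|^4/(\nu^2+\lambda^2)^2.$$

So the ratio tends to $0$. As $\nu\to\infty$, the supremum of the normalized weight is at most $C(\int\cosh^{-2\nu})^2/\int\cosh^{-4\nu}=O(\nu^{-1/2})$. So the ratio tends to $1$. □

Let $Z_{i:n}$ denote the $i$th order statistic.

**THEOREM 5.4.** *Let $I$ be any open interval. Let $[x_1,x_2]\subset I$ contain $\xi_0$, assume that $p_0>0$ on it, and put $J=F_0([x_1,x_2])$. Let*

$$T_n=\sum_{i/n\in J}c_{i,n}Z_{i:n},$$

*where the weights are nonrandom and $W_n=1+\sum_i|c_{i,n}|=n^{o(1)}$. For every sufficiently small $\delta$ there is a constant $C$, not depending on the weights, such that for all large $n$*

$$\inf_{P\in\mathcal U_\delta}d_n(T_n,P)\le Cn/\log n.$$

PROOF. The estimator is linear in the quantile function, whereas (2.1) is a linear condition on the distribution function. We use this to show that good behaviour on the model forces good behaviour along a further path, to which Lemma 6.2 applies. It suffices to consider those $n$ for which the infimum is nonnegative.

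Fix $P=(1-\varepsilon)P_0+\varepsilon P_*\in\mathcal U_{\delta/2}$, with quantile function $Q$. On $I$, the function $F$ is the restriction of an entire function, again written $F$. If $\varepsilon$ is small, there is a compact interval $J_1$ with $J$ in its interior such that $Q(J_1)\subset I$, and $Q$ extends holomorphically to a bounded convex complex neighbourhood $\mathcal N$ of $J_1$, with $Q$ and $Q'$ bounded there.

Choose $\varrho>1$ so close to $1$ that $F$ maps the closed Bernstein ellipse $\mathcal E$ of parameter $\varrho^2$ about $Q(J_1)$ into $\mathcal N$. Let $\mathcal E'$ be the ellipse of parameter $\varrho$. Then $Q$ maps some fixed complex neighbourhood of $J$ into $\mathcal E'$.

We represent order statistics as quantile transforms of uniform order statistics $U_{i:n}$. The event $B_n=\{\max_i|U_{i:n}-i/n|\le n^{-1/2}\log n\}$ has probability $1-O(n^{-1})$. For a function $R$ on $J$, put

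$$\Lambda(R)=\sum_ic_{i,n}R(i/n)-R(q).$$

I. Let $r$ be an integer, to be fixed below. Put $V(x)=(\sin(\omega x)/(\omega x))^{r+2}$, where $0<\omega\le1/(r+2)$ is so small that $1/2\le|V|\le2$ on $\mathcal E$. For $0\le k\le r$, the function $x^kV(x)$ has exponential type at most $1$, and it and its derivative are $O((1+x^2)^{-1})$ on the real line. Hence, for some $\tau_0>0$,

$$F_\tau(x)=F(x)+\sum_{k=0}^r\tau_kx^kV(x)$$

is the distribution function of a member of $\mathcal U_\delta$ whenever $\tau$ is real and $\max_k|\tau_k|\le\tau_0$.

Decrease $\tau_0$ if necessary. By the implicit function theorem, the quantile $Q_\tau(u)$ is then holomorphic in $\tau$ and bounded on the polydisc of radius $\tau_0$, uniformly for $u\in J_1$. For real $\tau$ it is uniformly Lipschitz in $u\in J_1$.

For real $\tau$, on $B_n$,

$$T_n-Q_\tau(q)=\Lambda(Q_\tau)+O(W_nn^{-1/2}\log n).$$

The covering probability is at least $2\Phi(t)-1$, so $|\Lambda(Q_\tau)|\le n^{-1/3}$ for large $n$. On the whole polydisc $|\Lambda(Q_\tau)|\le CW_n$. The two-constants theorem, applied to one variable at a time, gives $|\Lambda(Q_\tau)|\le n^{-c}$ on the polydisc of radius $\tau_0/2$, with $c=c(r)>0$.

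Write $\partial=d/du$. Lagrange's inversion formula reads

$$Q_\tau=Q+\sum_{j\ge1}\frac{(-1)^j}{j!}\,\partial^{j-1}\Big[\Big(\sum_k\tau_kQ^k\Big)^jV(Q)^jQ'\Big].$$

Every integer from $0$ to $rj$ is a sum of $j$ integers from $0$ to $r$. Cauchy's estimate for the coefficients in $\tau$ therefore yields

$$\big|\Lambda\big(\partial^{j-1}[Q^kV(Q)^jQ']\big)\big|\le j!\,(2/\tau_0)^jn^{-c}\qquad(0\le k\le rj).\tag{5.5}$$

II. Let $\gamma_j'$ be the projection in $L^2(0,1)$ of $1_q-q$ on the polynomials of degree at most $j$, and let $\gamma_j$ be its primitive with $\gamma_j(0)=0$. Then $\gamma_j(1)=0$, and $|\gamma_j|\le1$, $|\gamma_j'|\le j+1$ on $[0,1]$. By Lemma 6.6,

$$\int_0^1(1_q-q-\gamma_j')^2\,du\le C/j.\tag{5.6}$$

We show that $\Lambda$ nearly annihilates $R=\gamma_jQ'$. In this part, $C$ does not depend on $r$ or $j$, while $C_r$ may depend on $r$.

By Bernstein's bound for polynomials, $|R|\le C^j$ on $\mathcal N$. The $(j-1)$-fold primitive $R_1$ of $R$, based at $q$, thus satisfies $|R_1|\le C^j/j!$ there. The function $H=R_1(F)F'V^{-j}$ is holomorphic and bounded by $C^j/j!$ on $\mathcal E$, and

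$$R=\partial^{j-1}[H(Q)V(Q)^jQ']\qquad\text{on }J.$$

Truncate the Chebyshev series of $H$ at degree $rj$. The remainder is at most $C^j\varrho^{-rj}/j!$ on $\mathcal E'$. The coefficients of the truncated series, written in powers of $x$, have absolute sum at most $C_r^j/j!$. Apply (5.5) to the truncated series, and Cauchy's estimate in $u$ to the remainder. This gives

$$|\Lambda(R)|\le C_r^jn^{-c}+W_n(C\varrho^{-r})^j.$$

Now fix $r$ with $C\varrho^{-r}\le1/2$, and take $j=[c'\log n]$ with $c'>0$ small. As $W_n=n^{o(1)}$, we obtain, with a new $c>0$,

$$\Lambda(R)=O(n^{-c}).\tag{5.7}$$

III. For $|\theta|\le n^{-1/2}\log^3n$, let $P_\theta$ have the distribution function $F+\theta\gamma_j(F)$. Its density with respect to $P$ is $1+\theta\ell_n$, where $\ell_n(Q(U))$ is the conditional expectation of $\gamma_j'(U)$ given $Q(U)$, for uniform $U$. Thus $\sup|\ell_n|\le j+1$, and $\|1_\xi-q-\ell_n\|_P^2\le C/j$ by (5.6).

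On a fixed neighbourhood of $J$, the quantile function of $P_\theta$ is $Q-\theta R+O(\theta^2j)$, and $R$ has Lipschitz constant $O(j)$. On $B_n$, the estimation errors of $T_n$ under $P_\theta$ and under $P$ therefore differ by at most

$$|\theta|\,|\Lambda(R)|+O\big(W_nj|\theta|n^{-1/2}\log n+W_nj\theta^2\big)=O(n^{-1/2-c}),$$

by (5.7). So the covering probability under $P$ is at most

$$\inf_\theta P_\theta^n\{|T_n-\xi(P_\theta)|\le t\sigma(P)n^{-1/2}+O(n^{-1/2-c})\}+O(n^{-1}).$$

Lemma 6.2 does not require the $P_\theta$ to belong to the model. It gives $d_n(T_n,P)\le Cn/j$, which proves the theorem. □

## 6. Auxiliary results

**LEMMA 6.1.** *Suppose that on $A_n$, uniformly for $P\in\mathcal U_\delta$,*

$$\int K\,dP=O(n^{-1/2}\log^{-2}n),\qquad\int|K|^3dP\le n^{o(1)},\qquad\operatorname{Var}_P(1_{\tilde\xi}-K)\ge c.$$

*Then on $A_n$ the conditional covering probability of (2.6), given the first $m$ observations, is uniformly*

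$$2\Phi\big(t(1-G(K,\tilde\xi,P)/v)^{-1/2}\big)-1+O(\log^{-2}n).$$

PROOF. On $A_n$ we have $\tilde\xi-\xi=O(\epsilon_n)$ and $\tilde p-p(\xi)=O(m^{-1/4}\log n)$. The product of these two errors is $O(n^{-9/16}\log^2n)$. Conditionally, the summands $Y_i$ in (2.6) are independent, with

$$\mathbb EY_i=p(\xi)(\tilde\xi-\xi)+O(\epsilon_n^2)-\int K\,dP,\qquad\operatorname{Var}Y_i=v-G(K,\tilde\xi,P)+O(\epsilon_n).$$

Hence $T_n-\xi=-(\bar Y-\mathbb E\bar Y)/\tilde p+O(n^{-1/2}\log^{-2}n)$. Apply the Berry–Esseen theorem. □

The next lemma is modelled on Lemma 6.3 and Corollary 6.11 of Reiss (1980). In place of equivariance it uses a chain of two-point tests, a device found in Chazan, Zakai and Ziv (1975).

**LEMMA 6.2.** *Let $P\in\mathcal U_\delta$ and $\psi=1_\xi-q$. Let the functions $\ell_n$ satisfy*

$$\int\ell_n\,dP=0,\quad\sup|\ell_n|=O(n^{1/2-c}),\quad\int|\ell_n|^3dP\le n^{o(1)},\quad\limsup\|\psi-\ell_n\|_P^2<v.$$

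*Put $dP_\theta=(1+\theta\ell_n)dP$ for $|\theta|\le\bar\theta=n^{-1/2}\log^3n$, and let $r_n=t\sigma(P)n^{-1/2}(1+O(n^{-c}))$. Then, uniformly over all estimators $T$,*

$$\inf_{|\theta|\le\bar\theta}P_\theta^n\{|T-\xi(P_\theta)|\le r_n\}\le2\Phi\big(t(1-\|\psi-\ell_n\|_P^2/v)^{-1/2}\big)-1+O(\log^{-2}n).$$

PROOF. The numbers $b_n=\langle\psi,\ell_n\rangle_P$ and $\|\ell_n\|_P$ are positive and bounded away from $0$ and $\infty$. For large $n$ we have $|\theta\ell_n|\le1/2$. Since $F_\theta(\xi)=q+\theta b_n$, it follows that $\xi(P_\theta)-\xi=O(|\theta|)$. By the Cauchy–Schwarz inequality, the $P$-integral of $|\ell_n|$ between these two points is $O(|\theta|^{1/2})$. Therefore

$$\xi(P_\theta)=\xi-\theta b_n/p(\xi)+O(|\theta|^{3/2}).$$

Let $\tau=2r_np(\xi)(1+n^{-1/7})/b_n$, and put $\theta_j=-j\tau$ for $0\le j\le k=[\log^2n]$. The quantiles $\xi(P_{\theta_j})$ increase in steps larger than $2r_n$. Choose points $y_0<\dots<y_{k-1}$ which separate the closed intervals of radius $r_n$ about them. The sum of the $k+1$ probabilities in question is at most

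$$1+\sum_{j<k}\big(P_{\theta_j}^n\{T\le y_j\}-P_{\theta_{j+1}}^n\{T\le y_j\}\big).\tag{6.3}$$

The $j$th difference can only increase if the event is replaced by $\{\sum_iY(X_i)>0\}$, where

$$Y=\log(1+\theta_j\ell_n)-\log(1+\theta_{j+1}\ell_n).$$

By Taylor's formula, the mean of $Y$ under $P_{\theta_j}$ and $P_{\theta_{j+1}}$ is $+\tau^2\|\ell_n\|_P^2/2$ and $-\tau^2\|\ell_n\|_P^2/2$, respectively, and the variance is $\tau^2\|\ell_n\|_P^2$ under both. The errors in these values, and the third absolute moments, are $O(\bar\theta^3\int|\ell_n|^3dP)\le n^{-3/2+o(1)}$. By the Berry–Esseen theorem, each difference in (6.3) is at most

$$2\Phi(n^{1/2}\tau\|\ell_n\|_P/2)-1+O(n^{-c})=2\Phi(tv^{1/2}\|\ell_n\|_P/b_n)-1+O(n^{-c}).$$

Finally, $b_n^2/\|\ell_n\|_P^2\ge v-\|\psi-\ell_n\|_P^2$. Divide (6.3) by $k+1$. □

We now define $L$. If $I$ is bounded, $L$ is the self-adjoint operator with the Legendre polynomials of $I$ as eigenfunctions and eigenvalues $j(j+1)$. For $g\in C^2[\alpha,\beta]$, integration by parts gives $Lg=-(ag')'$.

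For $I=(0,\infty)$ and $1/2\le\kappa\le2$, we use a form of the classical expansion in Coulomb wave functions, which is quickly derived. For real $0<z<\pi/2$ put

$$g_z(x)=\frac{e^{-\kappa x\tan z}}{\cos z},\qquad\gamma_z(\lambda)=\frac{e^{\lambda z}}{\kappa(1+e^{\pi\lambda})}.$$

Euler's integral $\int e^{\lambda\zeta}(1+e^{\pi\lambda})^{-1}d\lambda=1/\sin\zeta$, valid for $0<\zeta<\pi$, shows that

$$\langle g_z,g_{z'}\rangle=\frac1{\kappa\sin(z+z')}=\kappa\int\gamma_z\gamma_{z'}(1+e^{\pi\lambda})\,d\lambda.$$

Both families are total, by the uniqueness theorem for Laplace transforms. Hence $g_z\mapsto\gamma_z$ extends to a unitary map $g\mapsto\gamma$ of $L^2(0,\infty)$ onto $L^2(\kappa(1+e^{\pi\lambda})d\lambda)$, which preserves real functions. Write $\hat g(s)=\int_0^\infty e^{-sx}g(x)dx$. Taking inner products with $g_z$ and continuing analytically, we get

$$\Psi_g(z):=\frac{\hat g(\kappa\tan z)}{\cos z}=\int e^{\lambda z}\gamma(\lambda)\,d\lambda\qquad(0<\operatorname{Re}z<\pi/2).\tag{6.4}$$

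Let $L$ be the operator which multiplies $\gamma$ by $\kappa\lambda$.

Suppose that $g\in C^2[0,\infty)$ has bounded support, and put $g_1=-(xg')'-\kappa^2xg$. Then $\hat g_1=(s^2+\kappa^2)\hat g'+s\hat g$, which means that $\Psi_{g_1}=\kappa\Psi_g'$. By (6.4), $g$ lies in the domain of $L$, and $Lg=g_1$.

**LEMMA 6.5.** *Let $\mu\ge1$, and let $g$ lie in the range of $E([-\mu,\mu])$. The following hold with constants depending only on $I$.*

(i) $\|g\|_{L^3(I)}\le C\mu^{1/2}\|g\|$.

(ii) *For every $j\ge0$, with $k=[\mu^{1/2}]$,*

$$\sup_I|g^{(j)}|\le\begin{cases}C^kk!\,\|g\|&\text{if $I$ is bounded},\\ C\kappa^j\mu^{1/2}e^{\pi\mu/(4\kappa)}\|g\|&\text{if }I=(0,\infty).\end{cases}$$

(iii) *Let $|f^{(j)}|\le M$ on $I$ for all $j\ge0$. If $I$ is bounded and $\mu=N(N-1)$, then*

$$\|E((\mu,\infty))f\|\le CM(\beta-\alpha)^N/N!.$$

*If $I=(0,\infty)$, $0<\eta\le1/2$ and $\kappa=1+2\eta$, then*

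$$\|E((\mu,\infty))(e^{-\eta x}f)\|\le CM\eta^{-1}e^{-\pi\mu/(4\kappa)}.$$

PROOF. I. If $I$ is bounded, then $g$ is a polynomial of degree at most $k$. Its Legendre expansion gives $\sup_I|g|\le Ck\|g\|$, and hence (i). By Bernstein's bound, $|g|\le C^k\|g\|$ at all complex points within distance $1$ of $I$. Cauchy's estimate gives (ii), since the derivatives of order greater than $k$ vanish. For (iii), subtract from $f$ a Taylor polynomial of degree $N-1$, which the projection annihilates.

II. Let $I=(0,\infty)$, and let $\mathcal D$ be the half-disc $\{|s|\le\kappa,\ \operatorname{Re}s\le0\}$. The function $s=\kappa\tan z$ maps the strip

$$\Sigma=\{0<\operatorname{Re}z<3\pi/4\}$$

conformally onto the complement of $\mathcal D$ in the Riemann sphere. It sends $\pi/2$ to $\infty$, and $|\cos z|=\kappa|\kappa^2+s^2|^{-1/2}$.

If $\gamma$ vanishes for $|\lambda|>\mu/\kappa$, then $\Psi_g$ is entire. By (6.4) and the Cauchy–Schwarz inequality,

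$$|\Psi_g(z)|\le C\mu^{1/2}\|g\|\exp\big((\operatorname{Re}z-\pi/2)_+\,\mu/\kappa\big)\qquad(\operatorname{Re}z\ge0).$$

On the imaginary $s$-axis this gives $|\hat g(i\omega)|\le C\mu^{1/2}\|g\|\,|\kappa^2-\omega^2|^{-1/2}$. The last factor belongs to $L^{3/2}(\mathbb R)$, so the Hausdorff–Young inequality proves (i).

Moreover, $\hat g$ is holomorphic outside $\mathcal D$ and vanishes at infinity. Laplace inversion gives

$$g(x)=\frac1{2\pi i}\oint e^{sx}\hat g(s)\,ds$$

along any contour about $\mathcal D$. The singularities at $\pm i\kappa$ have order at most $1/2$, so the contour may be shrunk to the boundary of $\mathcal D$. There $|s^je^{sx}|\le\kappa^j$ for $x\ge0$, and $\operatorname{Re}z\le3\pi/4$. This proves (ii).

For (iii), note that $|\hat f(s)|\le M/\operatorname{Re}s$ in the right half-plane. The series $\sum_jf^{(j)}(0+)s^{-j-1}$ continues $\hat f$ to $|s|>1$, where it is bounded by $M/(|s|-1)$. Now let $g=e^{-\eta x}f$, so that $\hat g(s)=\hat f(s+\eta)$. Then $\hat g$ is holomorphic outside $\mathcal D$, with $|\hat g(s)|\le CM\eta^{-1}/(1+|s|)$. Thus $\Psi_g$ is holomorphic on $\Sigma$, and

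$$|\Psi_g(z)|\le CM\eta^{-1}e^{-|\operatorname{Im}z|}.$$

Shift the line of integration in the inversion of (6.4) towards $\operatorname{Re}z=3\pi/4$. Plancherel's theorem and Fatou's lemma give $\int e^{3\pi\lambda/2}|\gamma|^2d\lambda\le CM^2\eta^{-2}$. Hence

$$\kappa\int_{\lambda>\mu/\kappa}(1+e^{\pi\lambda})|\gamma|^2d\lambda\le CM^2\eta^{-2}e^{-\pi\mu/(2\kappa)}.\qquad\square$$

The last lemma describes the part of a jump which lies high in the spectrum. Let $k_0\in L^2(\mathbb R)$ be the function whose Fourier transform is zero for $|\omega|\le1$ and agrees with that of the distribution $1_0$ for $|\omega|>1$. Then

$$\|k_0\|^2=\frac1{2\pi}\int_{|\omega|>1}\omega^{-2}d\omega=\frac1\pi.$$

**LEMMA 6.6.** *Let $I\ne\mathbb R$, $y_n\to y\in I$ and $\mu=\mu(n)\to\infty$, and put $\Omega=(\mu/a(y_n))^{1/2}$. On the half-line, $\kappa\in[1/2,2]$ may depend on $n$. Let $f_n\in C^2[\alpha,y_n]$ be uniformly bounded together with two derivatives, and let $f_n(y_n)\to b$. Let $E_n$ be either $E(\mathbb R\setminus[-\mu,\mu])$ or $E((\mu,\mu^2])$. Then the functions*

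$$z\mapsto\big(E_n(f_n1_{y_n})\big)(y_n+z/\Omega),$$

*extended by zero, converge to $bk_0$ in $L^2(\mathbb R)$.*

PROOF. Put $\mathcal R_ng(z)=g(y_n+z/\Omega)$. Extend $\mathcal A_n=\mu^{-1}\mathcal R_nL\mathcal R_n^{-1}$ by zero to a self-adjoint operator on $L^2(\mathbb R)$, and let $\mathcal A=-d^2/dz^2$. The differential expression for $L$ shows that $\mathcal A_n\phi\to\mathcal A\phi$ for all $\phi\in C_c^\infty(\mathbb R)$.

These functions form a core for $\mathcal A$, so $\mathcal A_n\to\mathcal A$ in the strong resolvent sense. As $\mathcal A$ has no eigenvalues, $u(\mathcal A_n)\to u(\mathcal A)$ strongly for every bounded function $u$ which is continuous apart from finitely many jumps (see Reed and Simon (1980), Section VIII.7).

Choose a smooth $\chi$ which equals $1$ on $(-\infty,-1]$ and $0$ on $[-1/2,\infty)$. Put $S_n=f_n1_{y_n}$ and $S_n^0(x)=f_n(x)\chi(\Omega(x-y_n))$. Then $S_n^0$ lies in the domain of $L$, and in $L^2(\mathbb R)$

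$$\mathcal R_n(S_n-S_n^0)\to b(1_0-\chi),\qquad\mathcal A_n\mathcal R_nS_n^0\to-b\chi''.$$

In the second limit, the terms containing $\chi$ and $\chi'$ disappear because their norms are $O(\Omega^{1/2}/\mu)$ and $O(\Omega/\mu)$.

Let $u$ be the indicator of $\{|\lambda|>1\}$ or of $\{\lambda>1\}$, and put $u_1(\lambda)=u(\lambda)/\lambda$. Then

$$u(\mathcal A_n)\mathcal R_nS_n=u(\mathcal A_n)\mathcal R_n(S_n-S_n^0)+u_1(\mathcal A_n)\mathcal A_n\mathcal R_nS_n^0.$$

The right side converges to $b\,u(\mathcal A)(1_0-\chi)-b\,u_1(\mathcal A)\chi''$. Taking Fourier transforms identifies this limit as $bk_0$, which settles the first choice of $E_n$.

For the second choice it remains to remove the spectrum of $\mathcal A_n$ above $\mu$. The corresponding projection tends strongly to zero, because for each fixed $r$ it is eventually dominated by the projection for $(r,\infty)$. □

## 7. Concluding remarks

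The neighbourhoods in (2.3) stay fixed while $n$ increases. On the half-line they therefore contain laws with heavy tails, and the proof of Theorem 5.1 uses such laws. We have not determined the constant under an additional exponential bound on the tail.

Theorem 5.4 gives an upper bound only. We have not shown that the order $n/\log n$ is attained within its class of estimators, nor that the restrictions on ranks and weights can be removed.

The corrections in (3.1) and (3.2) are logarithmic, and the sample splitting in (2.6) was chosen to keep the proofs short. No claim is made for moderate sample sizes. It would be interesting to describe the passage from (3.1) and (3.2) to (3.3) when the endpoints of $I$ move away with $n$.
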